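# Sparse random matrices: the band edge and the onset of the tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the density of states of sparse symmetric random matrices with entries $0,\pm1$ and mean connectivity $p$, in the region where the band meets the tail. We prove that, as $p\to\infty$, the square-root edge is rounded on an explicit scale $\Gamma_p$ of order $p(e/4)^p$. In a shrinking window that is much wider than $\Gamma_p$, and down to a resolution much finer than $\Gamma_p$, the density of states is asymptotic to $\pi^{-1}p^{-3/4}\,\mathrm{Re}\sqrt{\lambda_p-\mu+i\Gamma_p}$. The tail therefore starts as an inverse square root. We also find an asymptotic equivalent of the integrated tail as $p\to\infty$, uniformly from the edge to infinity. The edge law holds with high probability for a single $N\times N$ matrix when $1\ll p\le c_0\ln N$, where $c_0$ is a small constant.

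## 1. Introduction

Sparse random matrices describe hopping on random graphs and the couplings of dilute magnets. When the mean number $p$ of non-zero entries per row is large, their density of states is close to a semi-circle of radius $2\sqrt p$. For finite $p$, however, sites of atypically high connectivity produce unbounded tails.

Rodgers and Bray [1] treated the band by an expansion in $1/p$, and the far tail by the non-perturbative method of Kim and Harris [2]. Semerjian and Cugliandolo [3] described both within the scheme of Biroli and Monasson [4]. Their effective medium approximation (EMA) gives a band ending at a point $\lambda_c$. Their single defect approximation (SDA) adds delta peaks beyond $\lambda_c$, due to sites with more than about $2p$ neighbours. Numerically they found a tail at $\lambda_c$ much heavier than these peaks. They attributed it to the neighbours of the defects and left its description open. Numerical and approximate treatments followed [5].

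The existence of the limiting density of states is proved in [6]. It has a dense set of atoms [7] and, for large $p$, an absolutely continuous part [8]. The first terms of its $1/p$ expansion are obtained in [9]. For $p$ growing like a power of the size $N$, the shift of the edge is studied in [10].

For $p$ of order $\ln N$, Alt, Ducatez and Knowles, and Tikhomirov and Youssef, showed that outliers come from sites of connectivity above $2p$ [11]. The exponent of the density of states then jumps at the edge, and the transition occurs in a region that [12] leaves unanalysed. The extreme eigenvalues are described in terms of two shells of neighbours in [13] and, for fixed $p$, by Hiesmayr and McKenzie [14]. To our knowledge, the passage from the band to the tail has not been determined.

In this article we determine it for large $p$. The defects act back on the medium and move its square-root branch point off the real axis, by an exponentially small amount that we compute.

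Section 2 contains the definitions and statements. In Section 3 we construct an effective medium that keeps the fluctuations at all distances. In Section 4 we count the states created by defects. The edge is treated in Section 5 and finite matrices in Section 6.

## 2. Definitions and results

Let $J$ be a symmetric $N\times N$ matrix with zero diagonal. Its entries above the diagonal are independent, and equal to $0,1,-1$ with probabilities $1-p/N$, $ap/N$, $(1-a)p/N$. We write $\rho_J$ for its empirical eigenvalue distribution, and $\rho$ for the weak limit of $\rho_J$ as $N\to\infty$ at fixed $p$. The measure $\rho$ is even and does not depend on $a$.

In the variable $\alpha=\mu\sigma$, the cubic equation of [3] for the EMA resolvent $\sigma(\mu)$ reads
$$\mu^2=M(\alpha),\qquad M(\alpha)=\frac{p\alpha^2}{\alpha-1}+\alpha^2 .$$
The function $M$ is strictly convex on $(1,\infty)$. Its minimum $\lambda_c^2=4p+4+O(1/p)$ is attained at $\alpha_c=2-2/p+O(p^{-2})$. We set
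$$\Gamma_p=\frac{\sqrt\pi}{16}\,e^{(\ln2)^2}\,\vartheta(p)\,p\Big(\frac e4\Big)^{p},\qquad \vartheta(p)=\sum_{j\in\mathbb Z}e^{-4\pi^2j^2}\cos\big(4\pi j(p-\ln2)\big). \tag{1}$$
Note that $(e/4)^p=e^{-0.3862\ldots p}$ and $|\vartheta-1|<10^{-16}$.

**Theorem 1.** *There are numbers $\lambda_p=\lambda_c+(2+o(1))p^{-3/2}$ such that, as $p\to\infty$,*
$$\rho(I)=\frac{1+o(1)}{\pi p^{3/4}}\int_I\mathrm{Re}\sqrt{\lambda_p-\mu+i\Gamma_p}\;d\mu , \tag{2}$$
*uniformly over intervals $I\subset[\lambda_p-e^{-\sqrt p},\,\lambda_p+e^{-0.27p}]$ of length at least $e^{-0.4p}$.*

For $\lambda_p-\mu\gg\Gamma_p$ the integrand is the usual square root. For $\mu-\lambda_p\gg\Gamma_p$ it behaves as $\Gamma_p/(2\sqrt{\mu-\lambda_p})$.

Let $P_k=e^{-p}p^k/k!$, and let $\Psi(y)$ be the probability that a standard Gaussian variable exceeds $y$.

**Theorem 2.** *For $\mu\ge\lambda_p$, let $\hat\alpha\in(1,\alpha_c]$ solve $M(\hat\alpha)=\mu^2-\lambda_p^2+\lambda_c^2$, and put $\hat v=p\hat\alpha^6/\mu^4$. As $p\to\infty$, uniformly in $\mu\ge\lambda_p$,*
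$$\rho\big((\mu,\infty)\big)=(1+o(1))\sum_{k\ge1}P_k\,\Psi\!\left(\frac{\mu^2-k\hat\alpha}{\sqrt{k\hat v}}\right). \tag{3}$$
*The formula also holds for fixed $p\ge1$ as $\mu\to\infty$, with $\lambda_p$ replaced by $\lambda_c$.*

**Theorem 3.** *There is a constant $c_0>0$ with the following property. If $p\to\infty$ and $p\le c_0\ln N$, then with probability tending to one (2) holds for $\rho_J$, simultaneously for all the intervals of Theorem 1.*

We use three standard facts.

*The tree.* Let $A$ be the adjacency operator of the Galton–Watson tree with Poisson($p$) offspring and root $o$. It is essentially self-adjoint, and $\rho$ is its mean spectral measure at $o$ [6]. The root has $\nu$ children. For a function $f$ of the rooted tree, $f_i$ denotes its value on the subtree of the $i$th child. Primes on such functions denote independent copies. For non-real $\mu$, the entry $G=(\mu-A)^{-1}_{oo}$ satisfies $G=1/(\mu-\sum_iG_i)$.

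*Mecke's formula.* The mean of a sum over the children of the root is $p$ times the mean of the term belonging to one additional independent child.

*The trace.* The tree is unimodular, so its bounded equivariant operators form a finite von Neumann algebra with trace $\tau(X)=\mathbb EX_{oo}$ [15]. Sylvester's law of inertia and Weyl's inequalities hold when dimensions are measured by $\tau$. Deleting an invariant set of sites of density $q$ changes the distribution function of $\rho$ by at most $2q$.

The letters $c,C$ denote positive constants, which may depend on the number $\delta$ introduced next.

## 3. Effective medium

In this section and the next, $p\ge1$, $t=\mu^{-2}\to0$ and $r=pt$.

### 3.1 Capped recursion

Fix a sufficiently small absolute constant $\delta>0$ and put $K=2/\delta$. Let $F$ be smooth and non-increasing, with $F(w)=1/w$ for $w\ge\delta$ and $F(w)=K$ for $w\le\delta/2$. A *medium* at $\mu$ is a function $\xi$ of the rooted tree such that
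$$\xi=F(1-tS),\qquad S=\sum_{i\le\nu}\xi_i . \tag{4}$$
Without the cap, this is the recursion for $\mu G$. We have $1\le\xi\le K$, and we write $\alpha$ and $v$ for the mean and variance of $\xi$.

**Lemma 1.** *If $r\le0.26$ and $\alpha\le2.1$, then*
$$v=\alpha^6rt\,\big(1+O(\sqrt t)\big),\qquad \mathbb Ee^{c|\xi-\alpha|/\sqrt v}\le C,\qquad \mu^2=M(\alpha)+(2+o(1))v .$$

*Proof.* The variable $y=t(S-p\alpha)$ is centred, with variance $rt\,\mathbb E\xi^2$. The formula for the Laplace transform of a Poisson sum gives $\mathbb Ee^{\pm y/\sqrt{rt}}\le C$. Since $1-r\alpha>0.45$, Taylor's formula yields
$$\xi=(1-r\alpha)^{-1}+(1-r\alpha)^{-2}y+O(y^2).$$
Hence $\alpha=(1-r\alpha)^{-1}+O(rt)$, and the first two claims follow.

Outside an event of probability $O(e^{-c/\sqrt{rt}})$, we have $\xi-1=tS\xi$ and $F(1-tS-t\xi')=\xi/(1-t\xi\xi')$. Up to a negligible error, Mecke's formula then gives
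$$\alpha-1=r\sum_{j\ge0}t^j(\mathbb E\xi^{j+1})^2=\frac{r\alpha^2}{1-t\alpha^2}+(2+o(1))\,rt\alpha^2v . \tag{5}$$
The fraction equals $p\alpha^2/(\mu^2-\alpha^2)$. Solving for $\mu^2$ and using $\alpha-1\sim r\alpha^2$ gives the last claim. ∎

### 3.2 The marginal medium

**Lemma 2.** *For large $p$ there are a number $\mu_*$, a medium $\xi_*$ at $\mu_*$, and a function $\dot\xi\ge0$ such that*
$$\dot\xi=|F'(1-t_*S_*)|\;t_*\sum_i\dot\xi_i,\qquad \mathbb E\dot\xi=1,\qquad\|\dot\xi-1\|_4\le Cp^{-1/2}. \tag{6}$$
*Moreover $\alpha_*=\alpha_c+o(1/p)$ and $\mu_*=\lambda_c+(2+o(1))p^{-3/2}$.*

*Proof.* For centred $f$ and $j=2,4$ we have
$$\Big\|\sum_if_i\Big\|_j\le C\sqrt p\,\|f\|_j . \tag{7}$$
Take $\alpha\in[1.9,2.1]$ and $r\in[0.24,0.26]$, and consider the map
$$f\mapsto\xi-\mathbb E\xi,\qquad \xi=F\Big(1-\frac rp\sum_i(\alpha+f_i)\Big).$$
By (7) it contracts the centred functions of $L^4$ by a factor $Cp^{-1/2}$. Its fixed point has norm $O(p^{-1/2})$ and is $C$-Lipschitz in $(r,\alpha)$.

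At the fixed point, $\mathbb E\xi=(1-r\alpha)^{-1}+o(1)$. By (7), the difference quotients in $r$ of the argument of $F$ equal $-\alpha+o(1)$ in $L^4$. So $\mathbb E\xi$ is strictly increasing in $r$, and the equation $\mathbb E\xi=\alpha$ has a unique solution $r(\alpha)$. This gives a continuous family of media indexed by their mean.

For each of them, let $\mathcal Tf=|F'(1-tS)|\,t\sum_if_i$. Then $\|\mathcal T1-r\alpha^2\|_4\le Cp^{-1/2}$, and $\mathcal T$ has norm at most $Cp^{-1/2}$ on centred functions. Thus $f\mapsto\mathcal Tf/\mathbb E\mathcal Tf$ is a contraction of the set $\{f\ge0,\ \mathbb Ef=1,\ \|f-1\|_4\le1\}$. Its fixed point $\dot\xi$ satisfies $\|\dot\xi-1\|_4\le Cp^{-1/2}$ and $\mathcal T\dot\xi=\Lambda\dot\xi$, with $\Lambda$ continuous in $\alpha$.

By Mecke's formula and (5),
$$\Lambda=r\,\mathbb E\frac{\dot\xi'\,\xi^2}{(1-t\xi\xi')^2}+o(1/p)=(\alpha-1)\Big(1+t\alpha^2+\frac v{\alpha^2}\Big)+o(1/p).$$
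So $\Lambda=1$ at some $\alpha_*=2+O(1/p)$. There $t\alpha^2\sim v/\alpha^2\sim1/p$, whence $\alpha_*=2-2/p+o(1/p)$. Since $M''=O(p)$ near $2$, Lemma 1 gives $\mu_*^2=\lambda_c^2+(8+o(1))/p$. ∎

### 3.3 Media outside the band

We consider both regimes of Theorem 2. When $p$ is fixed we put $\mu_*=\lambda_c$. For $\mu>\mu_*$ let
$$\kappa=1-\mu_*^2/\mu^2 .$$
Let $\xi_\mu$ be the increasing limit of the iterates of (4) started from $0$. It is a medium, and it decreases with $\mu$. For large $p$, monotonicity gives $\xi_\mu\le\xi_*$. For fixed $p$ and large $\mu$, induction shows that all the iterates have mean at most $2$. So Lemma 1 applies in both cases.

**Lemma 3.** *Let $\alpha=\mathbb E\xi_\mu$, and let $\alpha^\sharp\le\alpha_c$ solve $M(\alpha^\sharp)=\mu^2-\mu_*^2+\lambda_c^2$. Then $\alpha-\alpha^\sharp=o(t)$, and $\alpha-\alpha^\sharp=O(t^2)$ if $\mu\ge3\sqrt p$. If $p\to\infty$ and $\kappa=O(p^{-2})$, then $\alpha_*-\alpha=(2+o(1))\sqrt\kappa$.*

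*Proof.* By Lemmas 1 and 2, $M(\alpha)-M(\alpha^\sharp)=O(1/p)$. Suppose first that $p$ is fixed or that $p^2\kappa\to\infty$. Then $\alpha<\alpha_c$, and $|M'|\ge cp\sqrt\kappa/r^2$ between $\alpha$ and $\alpha^\sharp$. Hence $|\alpha-\alpha^\sharp|\le Ct^2/\sqrt\kappa$, which suffices.

Suppose now that $p\to\infty$ and $\kappa=O(p^{-2})$. Then $d=\alpha_*-\alpha=O(1/p)$. Write $\xi_*-\xi_\mu=d\dot\xi+f$, with $f$ centred, and put
$$w=1-t_*S_*,\qquad y=\kappa t_*S+d\,t_*\sum_i\dot\xi_i .$$
We have $1-tS=w+y+t_*\sum_if_i$. Taylor's formula and (6) give
$$f=|F'(w)|\,\kappa t_*S-\tfrac12F''(w)y^2+O\big(\min(y^2,y^3)\big)+O\Big(t_*\Big|\sum_if_i\Big|\Big).$$
By (7), $\|f\|_2\le C(\kappa+d^2)$. The variables $w$, $t_*S$ and $t_*\sum\dot\xi_i$ tend to $\frac12,\frac12,\frac14$ in $L^4$. Taking the mean, we obtain
$$0=2\kappa-\tfrac12d^2+o(\kappa+d^2).$$
Thus $d\sim2\sqrt\kappa$. Also $\alpha_c-\alpha^\sharp\sim2\sqrt\kappa$, because $M''\sim2p$. Together with $\alpha_*-\alpha_c=o(1/p)$, this proves the lemma. ∎

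## 4. Defects

### 4.1 Interaction between defects

Write $\xi=\xi_\mu$. We locate the defects with an auxiliary medium $\bar\xi\ge\xi$ at a point $\bar\mu<\mu$:

- if $p\to\infty$ and $\mu\le(1+2\delta)\mu_*$, we take $\bar\mu=\mu_*$ and $\bar\xi=\xi_*$;
- otherwise we take $\bar\mu=\mu/(1+\delta)$ and $\bar\xi=\xi_{\bar\mu}$.

Let $\bar\xi_{u'\to u}$ be the value of $\bar\xi$ on the branch rooted at $u'$ that is obtained by cutting the edge $uu'$. A site $u$ is a *defect* if
$$\bar t\sum_{u'\sim u}\bar\xi_{u'\to u}>1-\delta .$$
This notion does not depend on the root. A single index, as in $\bar\xi_u$, refers to the subtree of descendants of $u$. We put
$$q=\mathbb P\big(\bar t(\bar S+K)>1-\delta\big),\qquad k_0=\lceil\mu^2/\alpha\rceil,\qquad\bar\kappa=1-t/\bar t,\qquad \Sigma=\sum_{u}\ \prod_{u'}t\,\bar\xi_{u'}^2 .$$
The sum runs over the defects $u\ne o$ such that no site strictly between $o$ and $u$ is a defect. The product runs over these intermediate sites.

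**Lemma 4.** *We have $q\le P_{k_0}^{0.99}$ and $P_{k_0}\le\min(e^{-0.386p},e^{-c\mu^2})$. Moreover*
$$\mathbb E\Sigma\le2pq/\bar\kappa,\qquad\mathbb E[\Sigma;\ o\text{ is a defect}]\le2pq^2/\bar\kappa . \tag{8}$$

*Proof.* Let $H(y)=y\ln y-y+1$. Since $k_0\ge2p$, the bounds on $P_{k_0}$ follow from
$$ck_0^{-1/2}\le P_{k_0}\,e^{pH(k_0/p)}\le1 .$$
Put $y=((1-\delta)\bar\mu^2-K)/(p\bar\alpha)$ and $\theta=\ln y/\bar\alpha$. Lemma 1 gives $\mathbb Ee^{\theta\bar\xi}\le y(1+C\theta^2\bar v)$ and $py\theta^2\bar v\le C$. Chernoff's bound then yields $q\le Ce^{-pH(y)}$.

By (5), $\alpha=2/(1+\sqrt{1-4r})+o(1)$, and likewise for $\bar\alpha$. So $py/k_0$ is uniformly close to $1$ when $\delta$ is small. Hence $H(y)\ge0.995\,H(k_0/p)$, which proves the bound on $q$.

At an intermediate site the cap is inactive, so $\bar\xi_{u'}^2=|F'(1-\bar t\bar S_{u'})|$. For functions on $[1,K]$ define
$$\mathcal Lf(\beta)=\bar r\,\mathbb E\big[|F'(w)|f(F(w))\big],\qquad w=1-\bar t(\bar S+\beta).$$
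Apply Mecke's formula at each step of the path. An endpoint can be a defect only if its branches off the path satisfy an event of probability $q$. The paths with $j$ intermediate sites therefore contribute at most $pq(1-\bar\kappa)^j\sup\mathcal L^j1$ to the first mean in (8). The bound for the second mean has one more factor $q$.

It remains to show that $\mathcal L^j1\le2$. For the second choice of $\bar\xi$ we have $\sup\mathcal L1=\bar\alpha-1+o(1)\le1$. For the first, (6) and Mecke's formula show that $\mathcal L$ preserves the average $\mathbb E[\dot\xi f(\xi_*)]$. So $\mathcal L^j1$ has average $1$. Since
$$\mathrm{Lip}(\mathcal Lf)\le C\bar t\,(\sup|f|+\mathrm{Lip}f),$$
induction gives $\mathrm{Lip}(\mathcal L^j1)\le1/K$ and $\mathcal L^j1\le2$. ∎

Let $A^\circ$ be obtained from $A$ by removing all edges at defects. On a finite subtree without defects, elimination in $\bar\mu-A$ from the leaves upward gives pivots at least $\bar\mu/\bar\xi_u>0$. Hence $\|A^\circ\|\le\bar\mu$.

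Let $\xi_u^\circ/\mu$ be the diagonal entry at $u$ of the resolvent at $\mu$ of $A^\circ$, restricted to the subtree of $u$. At defects we set $\xi^\circ_u=0$ instead. At any other site,
$$\xi_u-\xi_u^\circ=t\,\xi_u\xi_u^\circ\sum_{u'\text{ child of }u}(\xi_{u'}-\xi^\circ_{u'}).$$
The same identity holds for the finite iterates started from $0$, which increase to $\xi$ and $\xi^\circ$. Expanding it until a defect is met, we get
$$0\le\sum_{u\sim o}(\xi_u-\xi_u^\circ)\le K\Sigma . \tag{9}$$

A first consequence will serve as the starting point of Section 5.

**Lemma 5.** *If $p\to\infty$ and $\mu$ is chosen so that $\kappa=e^{-\sqrt p}$, then $\mathbb E|\mu_*G(\mu-i\kappa^3)-\xi_*|\le C\sqrt\kappa$.*

*Proof.* We have $\tau((A-A^\circ)^2)\le2pq$. By the resolvent identity, replacing $A$ by $A^\circ$ changes $G$ by at most $\kappa^{-6}\sqrt{2pq}$ in $L^1$. Removing $i\kappa^3$ then changes it by at most $\kappa^3/(\mu-\mu_*)^2$. By (9),
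$$\mathbb E\big|\mu(\mu-A^\circ)^{-1}_{oo}-\xi\big|\le Kq+K^3t\,\mathbb E\Sigma .$$
These errors contribute $O(\kappa)$, by Lemma 4. Finally, $\mathbb E(\xi_*-\xi)\le C\sqrt\kappa$ by Lemma 3. ∎

### 4.2 Counting the states

**Lemma 6.** *If $\kappa\ge e^{-0.3p}$, then*
$$\mathbb P(S>\mu^2+t)-o(P_{k_0})\le\rho\big((\mu,\infty)\big)\le\mathbb P(S>\mu^2-t)+o(P_{k_0}).$$

*Proof.* Sites that are not defects have connectivity at most $\mu^2$. To make all operators bounded, we delete the defects of connectivity above $L$, and let $L\to\infty$ at the end.

The operator $\mu-A$ is strictly positive on the other sites. By Sylvester's law, $\rho((\mu,\infty))$ is the dimension of the negative subspace of its Schur complement on the defects.

Write $\mu$ times this complement as $V_0+V_1+V_2$. Here $V_0$ is diagonal with $(V_0)_{oo}=\mu^2-S$. The operator $V_1$ is diagonal with the entry in (9), and $V_2$ is off-diagonal.

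On a tree, the entry of $V_2/\mu$ between $o$ and a defect $u$ is minus the product of $\xi^\circ_{u'}/\mu$ over the intermediate sites. Thus $(V_2^2)_{oo}\le\mu^2\Sigma$. By (8) and Markov's inequality, the spectral subspaces $\{|V_1|>t/2\}$ and $\{|V_2|>t/2\}$ have dimension at most
$$\mu^Cq^2/\bar\kappa\le\mu^CP_{k_0}^{1.98-0.8}=o(P_{k_0}).$$
Weyl's inequalities conclude the proof, since $S>\mu^2-t$ forces $o$ to be a defect. ∎

### 4.3 Broadening of the peaks

We now prove Theorem 2. For $p\to\infty$ we use Theorem 1 and the bound $|\lambda_p-\mu_*|\le p^Ce^{-0.38p}$. Both are proved in Section 5, which does not rely on this subsection. By this bound, the estimates on $\alpha-\alpha^\sharp$ in Lemma 3 also hold for $\alpha-\hat\alpha$.

Suppose first that $\kappa\ge e^{-0.3p}$. We decompose $\mathbb P(S>\mu^2\pm t)$ according to the value $k$ of $\nu$, and compare it with (3) term by term. Fix a large $L$.

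The terms with $k\ge k_0+L$ add up to at most $2^{1-L}P_{k_0}$ in both sums.

For $k=k_0-j$ with $j\ge L$, we have $P_k\le(C/r)^jP_{k_0}$ and $kv\le Cr$. By Lemma 1 and Bernstein's inequality, the conditional probability is at most
$$\exp\big[-c\min(j^2/r,\ j/\sqrt{rt})\big].$$
Its Gaussian counterpart obeys the same bound. For large $L$, these terms add up to an arbitrarily small multiple of $P_{k_0}$.

For $|k-k_0|<L$, put $y_k=(\mu^2\pm t-k\alpha)/\sqrt{kv}$, and let $\hat y_k$ be the argument of $\Psi$ in (3). Lemmas 1 and 3 give two estimates:

- if $\mu\ge3\sqrt p$, then $\hat y_k-y_k=O(\sqrt t\,(1+|y_k|))$;
- otherwise $y_k=O(L)$ and $\hat y_k-y_k=o(1)$.

Cramér's theorem [16], under the uniform exponential moment bound of Lemma 1, shows that the conditional probability is $(1+o(1))\Psi(y_k)$ for $y_k\le\ln\mu$. This equals $(1+o(1))\Psi(\hat y_k)$. For $y_k>\ln\mu$, both terms are at most $(C\mu^2)^Le^{-c\ln^2\mu}P_{k_0}$.

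The term $k=k_0$ is at least $cP_{k_0}$. So Lemma 6 proves (3).

Finally, consider the points $\mu\ge\lambda_p$ with $\kappa<e^{-0.3p}$. By Theorem 1 they carry a mass at most $p^C\Gamma_pe^{-0.15p}=o(P_{k_0})$. The sum in (3) varies by a factor $1+o(1)$ over this range, so (3) extends to it. ∎

## 5. The band edge

### 5.1 A qualitative argument

The following picture is not used in the proof. The Stieltjes transform of the semi-circle satisfies $m=1/(z-m)$. At a site with $k$ neighbours the denominator becomes $z-km/p$, which vanishes at the edge when $k\approx2p$.

The fluctuations of the neighbours smooth this pole. Averaging over it adds a term $i\Gamma$ to the equation, with $\Gamma$ of order $pP_{2p}$. Near $z=2$ one then finds $(m-1)^2=z-2-i\Gamma$.

To justify this we must control the exact recursion with exponential precision, although the disorder is discrete.

### 5.2 Method and definitions

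From now on $p\to\infty$. We write $O^*(X)$ for a quantity bounded by $p^CX$, and set
$$\epsilon=e^{-0.38p},\qquad\eta_0=e^{-0.45p},\qquad T=p^3 .$$
We rescale the marginal medium by putting
$$x_*=\mu_*/\sqrt p,\qquad\gamma=\xi_*/x_*,\qquad m_*=\mathbb E\gamma,\qquad Y=\frac1p\sum_i\gamma_i .$$
By Section 3,
$$m_*\to1,\qquad px_*/m_*=2p+4+o(1),\qquad\mathrm{Var}\,\gamma\sim1/p,\qquad\mathbb E|\gamma-m_*|^3=O(p^{-3/2}). \tag{10}$$
When $x_*-Y\ge\delta x_*$ the cap is inactive, and
$$\gamma=\frac1{x_*-Y},\qquad\dot\xi=\frac{\gamma^2}p\sum_i\dot\xi_i . \tag{11}$$

Define the events
$$\mathcal G_0=\{\nu\le(2-4\delta)p\},\qquad \mathcal G=\mathcal G_0\cap\{Y\le2-3\delta\}.$$
For small $\delta$ we have $\mathbb P(\mathcal G_0^c)\le\epsilon$. Chernoff's bound with a large fixed parameter gives $\mathbb P(\mathcal G_0\setminus\mathcal G)\le e^{-2p}$.

The spectral parameter $z=x_*+\zeta$ ranges over
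$$\mathcal Z=\{z:\ |\zeta|\le2e^{-\sqrt p},\ \mathrm{Im}\,z\le-\eta_0\}.$$
The exact resolvent $g=\sqrt p\,G(\sqrt p\,z)$ lies in the upper half-plane and satisfies $g=1/(z-p^{-1}\sum_ig_i)$. Our aim is to compute
$$d=\mathbb Eg-m_* .$$

For $u,s\ge0$ let $\phi(u)=\mathbb Ee^{iug}$ and $\psi(s)=\exp[p(\phi(s/p)-1)]$. Define $\phi_*$ and $\psi_*$ in the same way from $\gamma$. Then $\psi=\psi_*e^h$, where
$$h(s)=p(\phi-\phi_*)(s/p).$$
For $\mathrm{Im}\,b\ge0$ we also introduce
$$U(b)=\mathbb E\frac g{1-bg},\qquad U_*(b)=\mathbb E\frac\gamma{1-b\gamma},\qquad\Delta=U-U_* .$$
Thus $d=\Delta(0)$. The analogues of $h$ and $\Delta$ for the marginal mode are
$$\dot h(s)=is\,\mathbb E[\dot\xi e^{is\gamma/p}],\qquad\dot U(b)=\mathbb E\frac{\dot\xi}{(1-b\gamma)^2}.$$
We put $h^\perp=h-d\dot h$ and $\Delta^\perp=\Delta-d\dot U$.

Let $\|\cdot\|$ be the supremum norm on $\Omega=\Omega_1\cup\Omega_2$, where
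$$\Omega_1=\{|b|\le p^{-1/4},\ \mathrm{Im}\,b\ge0\},\qquad\Omega_2=\{\mathrm{Im}\,b\ge p^{-3}\},$$
and let $D=\|\Delta\|$. The residue theorem gives
$$h(s)=\frac p{2\pi i}\int_{\mathrm{Im}\,\omega=-p^{-2}}e^{is\omega/p}\,\Delta(1/\omega)\,\frac{d\omega}{\omega^2},$$
and the same formula relates $\dot h$ to $\dot U$. On this line $1/\omega\in\Omega$. Hence
$$\sup_{[0,T]}|h|=O^*(D),\qquad\sup_{[0,T]}|h^\perp|=O^*(\|\Delta^\perp\|). \tag{12}$$

We first work at a point $z\in\mathcal Z$ for which
$$\sup_{[0,T]}|h|\le e^{-p^{1/3}} . \tag{13}$$
This assumption is removed at the end of Section 5.5.

### 5.3 Smoothing by the neighbours

**Lemma 7.** *For $\varphi=\phi$ and for $\varphi=\phi_*$,*
$$1-|\varphi|\ge p^{-0.9}\ \text{ on }[p^{0.2},p^2],\qquad|\varphi|\le0.01\ \text{ on }[p^2,e^{0.9p}].$$
*Consequently $|\psi|,|\psi_*|\le e^{-0.99p}$ on $[T,e^{0.9p}]$.*

*Proof.* In both cases $\varphi$ is the characteristic function of a real variable $Z$. For $\phi_*$, take $Z=\gamma$ and put $W=x_*-Y$.

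For $\phi$ we use the Möbius invariance of Cauchy laws, as in the Lloyd model [17]. With independent standard Cauchy variables $\mathcal C,\mathcal C'$, put
$$Z=\mathrm{Re}\,g+\mathcal C\,\mathrm{Im}\,g,\qquad W=\mathrm{Re}\,z+\mathcal C'\,\mathrm{Im}\,z-\frac1p\sum_iZ_i .$$
Then $Z$ has the law of $1/W$.

In both cases, therefore, $Z$ is distributed as a function of $W$ that equals $1/W$ on $[\frac12,2]$. Moreover $W\to1$ in probability, by (10) and (13).

Let $0\le\chi\le1$ be smooth, supported in $[\frac12,2]$, and equal to $1$ near $1$. The Fourier transform of $\chi(w)e^{iu/w}$ at frequency $s$ is bounded. Unless $u/8\le|s|\le8u$, two integrations by parts show that it is $O((u+|s|)^{-2})$. Hence, for $u\ge1$,
$$|\varphi(u)|\le o(1)+\frac Cu+Cu\sup_{u/(8p)\le u'\le8u/p}e^{-p(1-\mathrm{Re}\,\varphi(u'))}. \tag{14}$$
We also use the inequality $1-|\varphi(ju)|^2\le j^2(1-|\varphi(u)|^2)$, valid for integer $j$. It shows that
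$$|\varphi|\le0.01\text{ on }[u_0,2u_0]\quad\Longrightarrow\quad1-|\varphi|\ge p^{-0.9}\text{ on }[p^{-0.4}u_0,u_0]. \tag{15}$$

Since $Z\to1$ in probability, $1-\mathrm{Re}\,\varphi(u)\ge cu^2$ for $u\le1$. We now alternate the two estimates.

1. By (14), $|\varphi|\le0.01$ on $[p^{0.55},p/8]$.
2. By (15), $1-|\varphi|\ge p^{-0.9}$ on $[p^{0.15},p/8]$.
3. By (14), $|\varphi|\le0.01$ on $[8p^{1.15},p^2/64]$.
4. By (15), $1-|\varphi|\ge p^{-0.9}$ on the whole of $[p^{0.15},p^2/64]$.

Each further application of (14) multiplies the upper end of the range in step 3 by $p/8$. Indeed, its last term is at most $Cp^3e^{-p^{0.1}}$ for $u\le p^3$, and at most $Cue^{-0.99p}$ for larger $u$. This can be repeated up to $u=e^{0.9p}$. ∎

### 5.4 Linearized equation

For a function $f$ on $[0,T]$ define
$$\mathcal K[f](b)=i\int_0^Te^{-is(x_*-b)}\psi_*(s)f(s)\,ds .$$
On $\mathrm{Im}\,b\ge0$, both this function and its Lipschitz constant are $O^*(\sup|f|)$.

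The recursion for $g$ gives $U(b)=i\int_0^\infty e^{-is(z-b)}\psi(s)\,ds$. By Lemma 7,
$$U=\mathcal K\big[e^{-is\zeta+h}\big]+O(\eta_0). \tag{16}$$

Write $w=x_*-b-Y$. If $b\in\Omega_1$, then $\mathrm{Re}\,w\ge\delta x_*$ on $\mathcal G$. For such $b$ we set
$$\mathcal Bf(b)=\mathbb E\Big[\frac{1_{\mathcal G}}{w^2}\,f\Big(\frac1{pw}\Big)\Big],\qquad Q(b)=\mathbb E\frac{1_{\mathcal G}\,\dot\xi'\dot\xi''}{(w-(\gamma'+\gamma'')/p)^3}.$$
The operator $\mathcal B$ is a version of the stability operator of Abou-Chacra, Anderson and Thouless [18].

**Lemma 8.**

*(a) On $\Omega_2$, up to errors $O^*(\eta_0)$,*
$$\mathcal K[h]=\mathbb E\big[w^{-2}\Delta(1/(pw))\big],\qquad\mathcal K[\dot h]=\mathbb E\big[w^{-2}\dot U(1/(pw))\big].$$

*(b) On $\Omega_1$, $\mathcal K[h]=\mathcal B\Delta+O^*(\eta_0+\epsilon D)$. Up to errors $O^*(\sqrt\epsilon)$,*
$$\mathcal K[\dot h]=\mathcal B\dot U,\qquad\mathcal K[is]=\mathcal B1,\qquad\mathcal K[\dot h^2/2]=Q .$$

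*(c) On $\Omega$, $\mathcal K[1]=U_*+O^*(\epsilon)$ and $\mathcal K[\dot h]=\dot U+O^*(\sqrt\epsilon)$.*

*Proof.* We use $\psi_*(s)=\mathbb Ee^{isY}$ and two identities, valid for $\mathrm{Im}\,w<0$:
$$i\int_0^\infty\frac{(is)^j}{j!}e^{-isw}ds=\frac1{w^{j+1}},\qquad\frac p{w-g/p}-\frac pw=\frac1{w^2}\,\frac g{1-g/(pw)}. \tag{17}$$
On $\Omega_2$, Lemma 7 lets us extend the integrals to infinity at a cost $O^*(e^{-0.99p})$. Then (17) gives (a), together with $\mathcal K[1]=\mathbb Ew^{-1}+O^*(\eta_0)$.

On $\Omega_1$, each function $f$ to be integrated satisfies $|f(s)|\le2p(1+s)^j$, with $j=0$ for $f=1,h$ and $j\le2$ otherwise. Put $\eta=\eta_0$ in the first case and $\eta=e^{-0.2p}$ in the second. We make four replacements.

1. Replace $\psi_*$ by $\mathbb E[1_{\mathcal G_0}e^{isY}]$. This costs $O^*(\epsilon\sup_{[0,T]}|f|)$. The new function is a partial sum of $\sum_kP_k\phi_*(s/p)^k$, so it is still bounded by $e^{-0.99p}$ on $[T,e^{0.9p}]$.
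2. Insert the factor $e^{-\eta s}$ and extend the integral to infinity. This costs $O^*(\eta+e^{-0.99p}\eta^{-j-1})=O^*(\eta)$. Now (17) applies, with $w-i\eta$ in place of $w$.
3. Replace $\mathcal G_0$ by $\mathcal G$. This costs $O^*(e^{-2p}\eta^{-j-1})$.
4. Replace $w-i\eta$ by $w$. This costs $O^*(\eta)$, since $|w|\ge\delta$ on $\mathcal G$. For $f=h$ we also use (16), by which $\Delta$ is within $O(\eta_0)$ of a function with Lipschitz constant $O^*(1)$ on $\Omega_1$.

This proves (b), together with $\mathcal K[1]=\mathbb E[1_{\mathcal G}w^{-1}]+O^*(\epsilon)$.

For (c), note that when the cap is inactive (11) gives
$$\frac\gamma{1-b\gamma}=\frac1w,\qquad\frac{\dot\xi}{(1-b\gamma)^2}=\frac1{pw^2}\sum_i\dot\xi_i .$$
Mecke's formula turns the mean of the second expression into the mean of $\dot\xi'(w-\gamma'/p)^{-2}$, that is, of $w^{-2}\dot U(1/(pw))$. On $\mathcal G$ the cap stays inactive after one child is added. The complement of $\mathcal G$ contributes $O^*(\epsilon)$. ∎

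### 5.5 Reduction to one equation

Put $R=D^2+|\zeta|+\epsilon$. By (13), (16) and Lemma 8(c), $R$ is smaller than every negative power of $p$. Expanding (16) and using (12), we get
$$U=\mathcal K\big[1-is\zeta+h+h^2/2\big]+O^*(\eta_0+R^{3/2}). \tag{18}$$

The next lemma shows that, to leading order, the exact solution differs from the marginal medium only along the marginal mode.

**Lemma 9.** $\|\Delta^\perp\|=O^*(R)$.

*Proof.* Since $|d|\sqrt\epsilon\le R$, equation (18) and Lemma 8(c) give $\Delta^\perp=\mathcal K[h^\perp]+O^*(R)$ on $\Omega$. By parts (a) and (b) of that lemma,
$$\Delta^\perp(b)=\mathbb E\big[w^{-2}\Delta^\perp(1/(pw))\big]+O^*(R)\ \text{ on }\Omega_2,\qquad\Delta^\perp=\mathcal B\Delta^\perp+O^*(R)\ \text{ on }\Omega_1 .$$
Let $n_1=\sup_{\Omega_1}|\Delta^\perp|$.

Take $b\in\Omega_2$, so that $|w|\ge\mathrm{Im}\,b\ge p^{-3}$. If $|w|\ge p^{-3/4}$, the new point $1/(pw)$ lies in $\Omega_1$. Otherwise $\mathrm{Im}\,b<p^{-3/4}$, and the imaginary part of the new point is at least $p^{1/2}\,\mathrm{Im}\,b$. The second case can occur at most five times in succession. Six iterations therefore give
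$$\|\Delta^\perp\|=O^*(n_1+R).$$

By (12), the function $f=\mathcal K[h^\perp]$ then has Lipschitz constant at most $p^j(n_1+R)$, for some fixed integer $j$. On $\Omega_1$, for any function $f$,
$$\sup|\mathcal Bf|\le C\sup|f|,\qquad\mathrm{Lip}(\mathcal Bf)\le C\sup|f|+\frac Cp\,\mathrm{Lip}f .$$
Thus $\Delta^\perp=\mathcal B^jf+O^*(R)$ on $\Omega_1$, and $\mathrm{Lip}(\mathcal B^jf)\le Cn_1+O^*(R)$. Since $\Delta^\perp(0)=0$, we conclude that
$$n_1\le Cp^{-1/4}n_1+O^*(R).$$
Hence $n_1=O^*(R)$. ∎

We now project (18) with the average
$$\ell(f)=\mathbb E[\dot\xi f(\gamma/p)].$$
By (6) and Mecke's formula, $\ell(\mathcal Bf)=\ell(f)+O(\epsilon\sup_{\Omega_1}|f|)$. So $\ell(\mathcal K[h])$ cancels $\ell(\Delta)$, up to $O^*(\eta_0+\epsilon D)$. By Lemma 9 and (12), $h^2=d^2\dot h^2+O^*(R^{3/2})$ on $[0,T]$. Lemma 8(b) now gives
$$c_2d^2=c_1\zeta-\Theta+O^*(\eta_0+R^{3/2}), \tag{19}$$
where
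$$c_1=\ell(\mathcal B1),\qquad c_2=\ell(Q),\qquad\Theta=\ell(\mathcal K[1]-U_*).$$
These three numbers do not depend on $z$. The first two are real and tend to $1$, and $\Theta=O^*(\epsilon)$.

Lemma 9 gives $D=O^*(|d|+R)$. Together with (19) and the smallness of $R$, this implies
$$R=O^*(|\zeta|+\epsilon).$$
By (12), $\sup_{[0,T]}|h|=O^*(e^{-\sqrt p/2})$, which is strictly better than (13).

The supremum in (13) is continuous in $z$, and $\mathcal Z$ is connected. Since $|h(s)|\le s\,\mathbb E|g-\gamma|$, Lemma 5 provides one point of $\mathcal Z$ where (13) holds. Hence (13) holds on all of $\mathcal Z$.

We define
$$z_*=x_*+\Theta/c_1,\qquad\lambda_p=\sqrt p\;\mathrm{Re}\,z_* .$$
Then $\lambda_p-\mu_*=O^*(\epsilon)$, so Lemma 2 gives the stated expansion of $\lambda_p$. Since $\epsilon^{3/2}\le\eta_0$, we have proved that on $\mathcal Z$
$$c_2d^2=c_1(z-z_*)+O^*\big(\eta_0+|z-z_*|^{3/2}\big). \tag{20}$$

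### 5.6 The width

**Lemma 10.** $\mathrm{Im}\,z_*=(1+o(1))\,\Gamma_p/\sqrt p$.

*Proof.* For $0\le\beta\le K$ the number $U_*(\beta/p)$ is real, and
$$\mathrm{Im}\,\mathcal K[1](\beta/p)=\frac p{2i}\int_{-ip^2}^{ip^2}e^{\mathcal S(\omega)}d\omega,\qquad\mathcal S(\omega)=-\omega(px_*-\beta)+p(\mathbb Ee^{\omega\gamma}-1).$$
The function $\mathcal S$ is entire. We move the contour to $\mathrm{Re}\,\omega=\theta$, where $\theta=\ln2/m_*$. On the two connecting segments, Lemma 7 and (10) give $|\mathbb Ee^{\omega\gamma}|\le0.03$. They contribute $O^*(e^{-0.97p})$.

On the new line,
$$\mathrm{Re}\,\mathcal S(\theta+iu)\le\mathcal S(\theta)-p\,(1-\mathrm{Re}\,\phi_*(u)).$$
By Lemma 7, the range $|u|\ge p^{0.2}$ is negligible. For $|u|\le p^{0.2}$, (10) gives
$$p\,(1-\mathrm{Re}\,\phi_*(u))\ge cu^2+cp\,(1-\cos m_*u). \tag{21}$$

Write $m_*\omega=L_j+iy/\sqrt p$, with $L_j=\ln2+2\pi ij$ and $|y|\le\pi\sqrt p$. For fixed $j$ and $y$, (10) yields
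$$\mathcal S(\omega)=p-(2p+4-\beta)L_j+L_j^2-y^2+o(1).$$
The bound (21) justifies dominated convergence in $j$ and $y$. Uniformly in $\beta$, we obtain
$$\mathrm{Im}\,\mathcal K[1](\beta/p)=\frac{\sqrt{\pi p}}2\,e^p\sum_{j\in\mathbb Z}e^{L_j^2-(2p+4-\beta)L_j}+o\big(\sqrt p\,(e/4)^p\big).$$
Under the average $\ell$, the variable $\beta=\gamma$ tends to $1$ in probability. At $\beta=1$ the main term equals $\Gamma_p/\sqrt p$, by (1). ∎

*Proof of Theorem 1.* Put $\Gamma=\Gamma_p/\sqrt p$. On $\mathcal Z$ we have $|z-z_*|\ge\Gamma/2$, and $\eta_0/\Gamma$ is exponentially small. So (20) gives
$$d=\pm\sqrt{c_1/c_2}\,\sqrt{z-z_*}+O^*\!\left(\frac{\eta_0+|z-z_*|^{3/2}}{|z-z_*|^{1/2}}\right).$$
The modulus of $\mathrm{Im}\sqrt{z-z_*}$ is always at least $c\Gamma|z-z_*|^{-1/2}$. When $\mathrm{Re}(z-z_*)\le0$, it is at least $c|z-z_*|^{1/2}$. The error is therefore negligible compared with this imaginary part whenever $\mathrm{Re}(z-z_*)\le e^{-0.27p}$.

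The condition $\mathrm{Im}\,d>0$ fixes the sign. In this part of $\mathcal Z$ we conclude that
$$\mathrm{Im}\,\mathbb Eg=(1+o(1))\,\mathrm{Re}\sqrt{z_*-z}\,. \tag{22}$$

It remains to remove the imaginary part of $z$. Let $f_p$ be the density on the right of (2). Take any sequence of points $\mu$ in the window, and put $l=e^{-0.4p}$. Then $\sqrt p\,\eta_0\ll l\ll\Gamma_p$.

By (22) and Lemma 10, the Poisson integrals of the rescaled measures $\rho(\mu+l\,\cdot)/(lf_p(\mu))$ tend to $1$ locally uniformly in the half-plane. These measures therefore converge vaguely to Lebesgue measure. Also, $f_p$ varies by a factor $1+o(1)$ over distances $O(l)$. This proves (2) uniformly for lengths between $l/2$ and $2l$. Longer intervals are handled by subdivision. ∎

The same proof applies in a window twice as wide, which we use below.

## 6. Finite matrices

We compare sizes $N$ and $2N$ by an interpolation of the type introduced by Guerra and Toninelli [19].

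**Lemma 11.** *There is $c>0$ such that, for large $N$ and $1\le p\le\ln N$, the mean Lévy distance between $\rho_J$ and $\rho$ is at most $N^{-c}$.*

*Proof.* Let $0<\eta\le1$ and $\mathrm{Im}\,z\ge\eta$, and put
$$L_N(z)=N^{-1}\,\mathbb E\ln|\det(z-J)| .$$
Take $2N$ sites, and label the two halves by $s_i=\pm1$. For $\theta\in[0,1]$, let the entry $ij$ be non-zero with probability $\frac p{2N}(1+\theta s_is_j)$. The corresponding normalized mean $L(\theta)$ goes from $L_{2N}$ to $L_N$. In this proof $G$ denotes the matrix $(z-J)^{-1}$.

Changing an entry $ij$ from $0$ to $\pm1$ multiplies the determinant by $(1\mp G_{ij})^2-G_{ii}G_{jj}$. This factor and its inverse are $O(\eta^{-2})$, since the reverse change has the same form. Moreover $|1/G_{ii}-G_{jj}|\ge\eta$, so that $|1-G_{ii}G_{jj}|\ge\eta^2/2$.

We have $\sum_j|G_{ij}|^2\le\eta^{-2}$, and a given entry is non-zero with probability at most $p/N$. Therefore
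$$L'(\theta)=\frac p{8N^2}\,\mathbb E\sum_{i,j}s_is_j\ln|1-G_{ii}G_{jj}|+O(p^2\eta^{-C}N^{-1/2}).$$

For fixed $y$ with $|y|\le1/\eta$, consider
$$X(y)=\frac1N\sum_is_i\ln\max\big(|1-G_{ii}y|,\ \eta^2/2\big).$$
Its mean is zero, by exchange of the two halves. Changing one row and column changes $G$ by a matrix of rank at most $2$ and norm at most $2/\eta$. It thus changes $X(y)$ by at most $C\eta^{-4}/N$.

Azuma's inequality and a net of values of $y$ give $\mathbb E\sup_y|X(y)|\le C\eta^{-C}N^{-1/3}$. Hence
$$|L_{2N}-L_N|\le Cp^2\eta^{-C}N^{-1/3}.$$
Summing over the sizes $2^jN$ gives the same bound for $L_N(z)-\int\ln|z-\mu|\,\rho(d\mu)$.

This difference is harmonic in $z$. Differentiating it, and applying Azuma's inequality to $N^{-1}\mathrm{Tr}\,G$, we find that the Stieltjes transforms of $\rho_J$ and $\rho$ differ by at most $Cp^2\eta^{-C}N^{-1/3}$ in $L^1$.

Convolve both measures with the Cauchy law of width $\eta$. This moves each by $O(\sqrt\eta)$ in Lévy distance. The convolutions have mean mass $O(p\eta)$ outside $[-1/\eta,1/\eta]$, and the preceding bound compares their densities inside. Choosing $\eta$ to be a small negative power of $N$ finishes the proof. ∎

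*Proof of Theorem 3.* If $c_0$ is small, Lemma 11 shows that the Lévy distance is at most $e^{-2p}$ with probability tending to one. Each interval of Theorem 1 has $\rho$-mass at least $e^{-p}$. Moving its ends by $e^{-2p}$ changes that mass by a factor $1+o(1)$. So (2) holds for $\rho_J$. ∎

## 7. Conclusions

For large $p$ the band ends at a complex branch point $\lambda_p+i\Gamma_p$. Its real part differs from the EMA edge at relative order $p^{-2}$. This is consistent with the failure of the EMA at the eighth moment, which can be read from [20]. Its imaginary part is invisible at every order in $1/p$.

Formula (3) shows how the SDA must be corrected. Its $k$th term switches off around $\mu^2=k\hat\alpha$, which is the SDA peak position up to the shift of the edge. The neighbours of the defect broaden this peak into a Gaussian, so a cooperative effect of the kind suggested in [3] is present.

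Near the edge, the correction to the weights is larger. The $k$th term has weight $P_k$, whereas the SDA gives $P_k/(1-k\sigma'(\mu_k))$. The SDA factor counts only the part of the state that sits on the defect. It tends to $1/2$ in the far tail and vanishes at the edge.

For fixed $p\ge1$ and fixed $y$, (3) gives $\rho((\mu,\infty))\sim P_k\Psi(y)$ at $\mu^2=k+p+y\sqrt{p/k}$ as $k\to\infty$. The far tail is thus a staircase. This limiting case is the counterpart for $\rho$ of the description of the extreme eigenvalues in [14].

Several questions remain. Theorem 1 determines $\lambda_p$ to within $o(\Gamma_p)$, but we have evaluated it explicitly only to within $o(p^{-3/2})$. Beyond the window of that theorem we control only the integrated tail. We have not studied the eigenvectors, and our asymptotic estimates give no error bound at the value $p=10$ simulated in [3]. It would also be interesting to follow the edge of a finite matrix for larger $p/\ln N$, up to the point where an interval of width $\Gamma_p$ contains only a few eigenvalues.
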